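# The Price of Not Knowing the Kernel in Statistical Leverage Score Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Leverage score sampling selects landmarks for the Nyström method, but the scores depend on a kernel and a regularization parameter $\lambda$ that are usually tuned afterwards. The formula of Chen and Yang (2021) suggests that this dependence is weak, because it ranks the inputs in the same order for every stationary kernel. We ask how much oversampling is needed when the sampling distribution may depend on the inputs alone. For $n$ arbitrary inputs in any dimension, all Matérn kernels of bounded smoothness and arbitrary scale, and all $\lambda\ge 1/n$, the worst-case factor is $\Theta(\log^2 n)$. It is $\Theta(\log(n/k))$ when the statistical dimension is known to be at most $k$. Both answers hold for the class of all radial kernels up to a factor $(\log\log n)^2$, whereas for general stationary kernels nothing improves on uniform sampling. The bounds involve neither the dimension nor the spread of the data. They follow from a maximal inequality for kernel matrices, proved with a semidefinite obstacle problem.

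## 1 Introduction

The Nyström method makes kernel ridge regression (KRR) tractable by rebuilding the kernel matrix from a few of its columns. If the columns are drawn according to the statistical leverage scores $\ell_i$, their number is governed by the statistical dimension $d_{stat}=\sum_i\ell_i$. These scores belong to one kernel and one value of $\lambda$. A new bandwidth, smoothness or combination of kernels calls for a new sample.

For a stationary kernel with spectral density $m$ and inputs with a regular density $p$, Chen and Yang (2021) approximate the scores by

$$\tilde\ell_i=\frac1n\int_{\mathbb R^d}\frac{ds}{p(x_i)+\lambda/m(s)}.\tag{1}$$

Whatever $m$ and $\lambda$ are, this is a decreasing function of $p(x_i)$. According to (1), then, all kernels agree on which inputs matter most. This raises a question that makes sense even for data with no density: *can one sampling distribution, computed from the inputs alone, replace the leverage scores of all kernels, and at what cost?*

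### 1.1 Related Works

Alaoui and Mahoney (2015) introduced ridge leverage score sampling for KRR. Musco and Musco (2017) and Rudi et al. (2018) approximate the scores quickly for arbitrary data, but for a given kernel. The same restriction applies to the guarantees for inducing points in Gaussian process regression (Burt et al., 2020). Pauwels et al. (2018) and Chen and Yang (2021) relate the scores to the input density, asymptotically and under regularity conditions.

The closest published results concern universal sampling. Avron et al. (2019) showed that, for the uniform measure on an interval, one distribution dominates the leverage functions of all stationary kernels of a given statistical dimension, with a logarithmic loss. Erdélyi et al. (2020) treated Gaussian and Laplace input densities on the line, and Meyer and Musco (2020) applied the interval result to hyperparameter tuning. These arguments use the special form of the input measure. Their conclusion is false for arbitrary inputs, even on the line (Theorem 5(c)). We recover it for arbitrary inputs in every dimension by restricting to radial kernels.

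Our proofs are related to noncommutative maximal ergodic theorems (Yeadon, 1977; Junge and Xu, 2007). Those theorems give bounds in terms of the trace, which here is $1/\lambda$, the cost of uniform sampling. We need the statistical dimension in its place. The scalar form of our obstacle problem is partial balayage, which Spector and Stockdale (2026) use to bound the heat maximal function.

### 1.2 Our Contribution

We determine the worst-case oversampling factor of the best kernel-free distribution. For $\lambda\ge1/n$ and $8\le k\le n/2$, the results are as follows.

| Class of kernels | Nothing known | $d_{stat}\le k$ known |
|---|---|---|
| Prediction of formula (1) | $O(\log n)$ | $O(\log(n/k))$ |
| Matérn, $\nu\le\nu_0$, any scale | $\Theta(\log^2n)$ | $\Theta(\log(n/k))$ |
| All radial kernels | $\log^2n$, up to $(\log\log n)^2$ | $\log(n/k)$, up to $(\log\log n)^2$ |
| All stationary kernels | $\Theta(n)$ | $\Theta(n/k)$ |

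With a known budget $k$, the prediction of (1) for Matérn kernels is thus correct without any assumption on the data. Without a budget, it is off by exactly one logarithm.

We also show that a single weighted subsample, whose size is $k$ times the bound in the last column, preserves the regularized empirical norm of every admissible Matérn or radial kernel. The same landmarks can therefore be kept throughout model selection.

## 2 Background and Problem Formulation

### 2.1 Radial kernels

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are arbitrary and may repeat. Put $\psi_{ij}=\|x_i-x_j\|^2$ and define the Gaussian and Cauchy matrices

$$G_t=\big(e^{-t\psi_{ij}}\big)_{ij},\qquad C_t=\Big(\frac1{1+t\psi_{ij}}\Big)_{ij}=\int_0^\infty G_{rt}\,e^{-r}\,dr,\qquad t\ge0 .$$

Both are correlation matrices, that is, positive semidefinite (PSD) with unit diagonal. We write $\circ$ for the entrywise product, $\preceq$ for the PSD order, and $\mathbf 1$ for the all-ones vector.

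The class $\mathcal R$ of *radial kernels* consists of the kernels $K(x,y)=\int e^{-t\|x-y\|^2}d\mu(t)$ with $\mu$ a probability measure on $[0,\infty)$. These are exactly the normalized continuous functions of distance that are PSD in every dimension (Schoenberg, 1938). They include the Gaussian, Matérn, rational quadratic and powered exponential kernels, and all their mixtures.

The Matérn kernel with smoothness $\nu$ and scale parameter $a$ has kernel matrix

$$K_n=\int_0^\infty G_{bt}\,\varphi_\nu(t)\,dt,\qquad \varphi_\nu(t)=\frac{t^{-\nu-1}e^{-1/t}}{\Gamma(\nu)},\quad b=\frac{a^2}4 .\tag{2}$$

Let $\mathcal M_{\nu_0}$ be the class of these kernels with $0<\nu\le\nu_0$ and $a>0$.

### 2.2 Nyström methods with importance subsampling

For a PSD matrix $A$, put

$$\ell_i(A)=[A(I+A)^{-1}]_{ii},\qquad \mathsf d(A)=\sum_i\ell_i(A).$$

The leverage scores $\ell_i(K,\lambda)$ and the statistical dimension $d_{stat}(K,\lambda)$ are these quantities for $A=K_n/(n\lambda)$. The Nyström approximation with landmark set $S$ is $L_n=K_{\cdot S}K_{SS}^\dagger K_{S\cdot}$. We write $\mathbb H$ for the reproducing kernel Hilbert space of $K$, and $\|f\|_n^2=\frac1n\sum_if(x_i)^2$.

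**Theorem 1 (Musco and Musco, 2017).**

(a) *Let $u_i\ge\ell_i(K,\lambda)$, $\sum_iu_i\ge1$ and $0<\delta<1/8$. Keep each index independently with probability $\min\{1,16u_i\log(\sum_ju_j/\delta)\}$. Then $K_n-L_n\preceq n\lambda I$ with probability at least $1-\delta$.*

(b) *For any PSD $A$, with high probability all $\ell_i(A)$ can be estimated within a constant factor from $\tilde O(ns)$ entries in $\tilde O(ns^2)$ operations, where $s=1+\mathsf d(A)$.*

### 2.3 The oversampling factor

Fix a class $\mathcal K$ of kernels with $K(x,x)=1$, and a floor $0<\lambda_0\le1$. We seek a probability vector $q$ with $q_i\ge\beta\,\ell_i(K,\lambda)/d_{stat}(K,\lambda)$ for all $i$, all $K\in\mathcal K$ and all $\lambda\ge\lambda_0$. Sampling from $q$ multiplies the required sample size by $1/\beta$. The smallest possible value of $1/\beta$ is

$$\gamma=\sum_{i=1}^n\ \sup_{K\in\mathcal K,\ \lambda\ge\lambda_0}\frac{\ell_i(K,\lambda)}{d_{stat}(K,\lambda)} .$$

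For an integer $1\le k\le1/\lambda_0$, call $(K,\lambda)$ *admissible* if $K\in\mathcal K$, $\lambda\ge\lambda_0$ and $d_{stat}(K,\lambda)\le k$. The factor with a known budget is

$$\gamma_k=\frac1k\sum_{i=1}^n\ \sup_{(K,\lambda)\text{ admissible}}\ell_i(K,\lambda).$$

These sums are total sensitivities in the spirit of Langberg and Schulman (2010). Since $\ell_i\le1/(n\lambda)$, uniform sampling gives $\gamma_k\le1/(k\lambda_0)$ and $\gamma=O(1/\lambda_0)$.

## 3 Kernel-Free Leverage Scores via an Obstacle Problem

### 3.1 The proposed algorithm and a heuristic derivation

Suppose for the moment that (1) is exact, and sort the inputs by increasing density. The scores then decrease, so the $r$-th is at most $\min\{d_{stat}/r,\ 1/(n\lambda)\}$. Summing over $r$ predicts

$$\gamma_k\le1+\log\frac1{k\lambda_0},\qquad\gamma\le1+\log n .$$

For arbitrary data there is no common ranking, and we obtain the first logarithm differently. Give a Cauchy kernel the amplitude $w_j=2^jk/n$, and make it as narrow as the budget allows. Only

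$$J=\big\lceil\log_2\big(1/(k\lambda_0)\big)\big\rceil$$

doublings are needed to reach the largest amplitude $1/(n\lambda_0)$.

Adding up the scores of these $J+1$ kernels does not finish the argument, because leverage scores are not subadditive in the kernel. For instance, $\mathbf 1$ and $\mathbf 1+\epsilon e_1$ are both nearly flat, yet their span contains $e_1$. What does pass to mixtures is a common subspace outside which every component is small. We find it by solving

$$\min_{U\succeq0}\ \ \frac12\sum_{i,j}(1+T\psi_{ij})\,U_{ij}^2-\operatorname{Tr}[(B-I)U].\tag{3}$$

The range of the minimizer serves all the matrices $B\circ C_t$ with $t\le T$, however many distance scales the data contain.

> **Algorithm 1: Kernel-free scores for Matérn kernels**
>
> **Input:** the inputs, the budget $k$ and the floor $\lambda_0$.
>
> 1. Choose $T_0$ so large that $C_t\preceq2C_{T_0}$ for all $t\ge T_0$.
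> 2. For $j=0,\dots,J$, let $T_j$ be the largest $t\le T_0$ with $\mathsf d(w_jC_t)\le6k$. Let $U_j$ solve (3) with $T=T_j$ and $B=4w_j\mathbf 1\mathbf 1^\top$.
> 3. Let $P$ be the orthogonal projection onto the range of $\sum_jU_j$.
>
> **Output:** $u_i=3P_{ii}+2\sum_j\big(4w_j-(U_j)_{ii}\big)$.

We will show that $\sum_iu_i\le288k(J+1)$, and that $\ell_i(K,\lambda)\le c_\nu u_i$ for every admissible Matérn pair of smoothness $\nu$, where

$$c_\nu=e^{1-\nu}(1+\nu)^{1+\nu}.$$

This constant increases with $\nu$. It is about $3$, $6$ and $18$ for $\nu=\frac12,\frac32,\frac52$.

### 3.2 Computational complexity

Algorithm 1 solves $J+1$ strictly convex problems over dense matrices, and its purpose is to attain the optimal order. A faster method is available if a dependence on the spread is accepted.

**Proposition 2.** *Suppose the nonzero distances between inputs lie in a known interval $[\delta,\Delta\delta]$, and put $\Lambda_\Delta=\log(16n\Delta/\lambda_0)$. With high probability, $\tilde O(nk)$ distance evaluations and $\tilde O(nk^2)$ operations yield numbers $u_i$ that bound $\ell_i(K,\lambda)$ for all admissible pairs. Their sum is $O(c_{\nu_0}k\Lambda_\Delta)$ for $\mathcal M_{\nu_0}$ and $O(k\Lambda_\Delta^2)$ for $\mathcal R$. Here $\tilde O$ hides powers of $\Lambda_\Delta$.*

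### 3.3 Theoretical results

Throughout, implied constants are absolute, and

$$\theta=c_{\nu_0}\ \text{ if }\mathcal K=\mathcal M_{\nu_0},\qquad\theta=\big(\log\log(16n/\lambda_0)\big)^2\ \text{ if }\mathcal K=\mathcal R .$$

**Theorem 3 (Kernel-free scores).** *For either class and any inputs in any dimension,*

$$\gamma_k=O\Big(\theta\log\frac2{k\lambda_0}\Big),\qquad\gamma=O\Big(\theta\log^2\frac2{\lambda_0}\Big).$$

Together with Theorem 1(a), this gives one sampling procedure that succeeds for each admissible pair. The next result gives one sample that succeeds for all of them simultaneously. It also removes the logarithm lost in random sampling.

**Theorem 4 (One subsample for all kernels).** *For either class and any inputs, there are weights $\omega_i\ge0$ with support $S$ of size $O\big(\theta k\log\frac2{k\lambda_0}\big)$ such that*

$$\Big|\frac1n\sum_{i\in S}\omega_if(x_i)^2-\|f\|_n^2\Big|\le\frac12\Big(\|f\|_n^2+\lambda\|f\|_{\mathbb H}^2\Big)\tag{4}$$

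*for every admissible $(K,\lambda)$ and every $f\in\mathbb H$. With landmarks $S$, every admissible pair satisfies $K_n-L_n\preceq n\lambda I$. Under centered i.i.d. noise of finite variance, replacing $K_n$ by $L_n$ multiplies the expected in-sample risk of KRR by at most $4$.*

The matching lower bounds need only an unknown bandwidth and an unknown $\lambda$.

**Theorem 5 (Lower bounds).** *Let $1/n\le\lambda_0\le1$. In (a) and (b), let $\mathcal K$ consist of the rescalings of the Gaussian kernel, or of any one Matérn kernel. Each of the following holds for some $n$ inputs on the real line.*

(a) *$\gamma=\Omega\big(\log^2\frac2{\lambda_0}\big)$.*

(b) *Given $8\le k\le1/(2\lambda_0)$, we have $\gamma_k=\Omega\big(\log\frac2{k\lambda_0}\big)$. Moreover, any landmark set with $K_n-L_n\preceq n\lambda I$ for all admissible pairs has size $\Omega\big(k\log\frac2{k\lambda_0}\big)$.*

(c) *For the class of all stationary kernels with a spectral density, $\gamma=\Omega(1/\lambda_0)$, and $\gamma_k=\Omega(1/(k\lambda_0))$ for $k\ge2$.*

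Theorem 5 is proved in the next section, and the other results in the appendix.

## 4 Worst-Case Examples

### 4.1 Clusters at separated scales

Put $n_0=\lceil n\lambda_0\rceil\le2n\lambda_0$. Take a list of pairs of positive integers $(h_g,n_g)$, $g=1,2,\dots$, with $n_g\ge2n_0$ and $\sum_gh_gn_g\le n$. Group $g$ consists of $h_g$ clusters, located at $\eta^g,2\eta^g,\dots,h_g\eta^g$, each containing $n_g$ coincident inputs. The remaining inputs are placed at $0$.

To test group $g$, use the bandwidth $\eta^{g+1/2}$ and set $n\lambda=n_g/2\ge n\lambda_0$. As $\eta\to0$, the kernel matrix tends to a block diagonal matrix with all-ones blocks. There is one block for each cluster in the groups $g'\le g$, and one for all other inputs. In the limit, each cluster of group $g$ has total leverage $2/3$, and

$$d_{stat}\le1+\sum_{g'\le g}h_{g'}\min\{1,\,2n_{g'}/n_g\}.\tag{5}$$

There are finitely many groups, so one small $\eta$ serves for all of them.

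**Proof of Theorem 5(a).** Let $R=\lfloor\log_4(1/(8\lambda_0))\rfloor$. Since $\gamma\ge1$, we may assume $R\ge1$. Use the $R^2$ pairs $(2^a,2^bn_0)$ with $1\le a,b\le R$, listed in nondecreasing order of $2a+b$. They need at most $4^{R+1}n_0\le n$ inputs.

A group $(a',b+e)$ listed no later than $(a,b)$ has $a'\le a-e/2$. So the right side of (5) is at most

$$1+\sum_{e\in\mathbb Z}2^{a+1-e/2}\min\{1,2^{e+1}\}=O(2^a).$$

Each of the $R^2$ disjoint groups thus carries a constant fraction of the total leverage for some $(K,\lambda)$. Hence $\gamma=\Omega(R^2)$. ∎

**Proof of Theorem 5(b).** Use $h_g=h=\lfloor k/8\rfloor$ and $n_g=2^gn_0$ for $1\le g\le R=\lfloor\log_2(1/(k\lambda_0))\rfloor$. This needs at most $n/2$ inputs. The bound (5) is at most $1+3h\le k/2$, so all test pairs are admissible for small $\eta$, and $k\gamma_k\ge hR/2$.

We claim that each of the $hR$ clusters must contain a landmark. Let $x$ be the location of a cluster in group $g$, measure lengths in units of that group's bandwidth, and put

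$$f(\cdot)=K(\cdot,x)\prod_y\Big(1+\frac{\cdot-x}{x-y}\Big),$$

where $y$ runs over the other locations. Then $f(x)=1$, and $f$ vanishes at every $y$. Each function $(\cdot-x)^lK(\cdot,x)$ belongs to $\mathbb H$, because $\int|m^{(l)}|^2/m<\infty$ for Gaussian and Matérn spectral densities. All the distances $|x-y|$ tend to infinity as $\eta\to0$, so $\|f\|_{\mathbb H}\to1$.

If the cluster contains no landmark, every entry of its block in $K_n-L_n$ equals the squared distance from $K(\cdot,x)$ to the span of the landmark features. This is at least $f(x)^2/\|f\|_{\mathbb H}^2$. Hence $\|K_n-L_n\|\ge(1-o(1))n_g>n\lambda$. ∎

### 4.2 General stationary kernels

**Proof of Theorem 5(c).** We may assume $\lambda_0\le1/4$, since otherwise any single kernel with $\lambda=1$ gives the bounds. Place $2n_0$ inputs at each of $R=\lfloor1/(4\lambda_0)\rfloor$ rationally independent locations $y_1,\dots,y_R$, and the rest at $0$.

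Fix $l$. By Kronecker's theorem, some $\xi$ makes $\xi y_l$ arbitrarily close to $\pi/2$ and every other $\xi y_{l'}$ arbitrarily close to $0$, modulo $2\pi$. For small $\epsilon$, the matrix of the kernel $\cos(\xi(x-y))\,e^{-\epsilon(x-y)^2}$ is then arbitrarily close to two all-ones blocks, one of which is cluster $l$. At $\lambda=\lambda_0$ we have $d_{stat}\le2$, and cluster $l$ has total leverage at least $1/2$. Summing over $l$ gives both bounds. ∎

## 5 Conclusion and future work

For radial kernels, the inputs alone determine a sampling distribution that is within logarithmic factors of every leverage score distribution. For Matérn kernels of bounded smoothness, we have found the exact order of the loss.

Three questions remain open. We do not know whether the factor $(\log\log)^2$ for the full radial class can be removed. Our upper bounds hold for every $\lambda_0>0$, but we have not matched them when $\lambda_0$ is much smaller than $1/n$. Finally, the fast algorithm pays for the spread of the data and Theorem 4 is an existence result, so it remains to attain the optimal bounds on all inputs in $\tilde O(nk^2)$ time.

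---

## Appendix

Appendix A reduces the admissible kernels to an explicit convex family of matrices. Appendix B proves the maximal inequalities for this family and deduces Theorem 3. Appendices C and D prove Theorem 4 and Proposition 2.

## A USEFUL FACTS

### A.1 Matrix inequalities

Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the eigenvalues of $A$, and put $\tau(A)=\sum_{j>2k}\sigma_j(A)$.

**Lemma 6.** *Let $A,B$ be PSD and let $R$ be a correlation matrix.*

(a) *$\ell_i(A)=\min_a\{\|a\|^2+(e_i-a)^\top A(e_i-a)\}$. In particular, $A\preceq cB$ with $c\ge1$ implies $\ell_i(A)\le c\,\ell_i(B)$.*

(b) *$\mathsf d(A+B)\le\mathsf d(A)+\min\{\mathsf d(B),\ \operatorname{Tr}[B(I+A)^{-1}]\}$.*

(c) *$(I+A\circ R)^{-1}\preceq(I+A)^{-1}\circ R$. In particular, $\ell_i(A\circ R)\ge\ell_i(A)$.*

(d) *$\tau$ is superadditive, also under integrals, and $\mathsf d(A)\le2k+\tau(A)$. If $\mathsf d(A)\le k$, then $\tau(A)\le2k$.*

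*Proof.* In (a), the minimizer is $A(I+A)^{-1}e_i$.

For (b), write $\mathsf d(A+B)=\operatorname{Tr}[A(I+A+B)^{-1}]+\operatorname{Tr}[B(I+A+B)^{-1}]$, and use that inversion reverses the PSD order.

Part (c) is a case of an inequality of Choi (1974). With $X=I+A$, the entrywise product of the PSD matrices $\begin{pmatrix}X&I\\I&X^{-1}\end{pmatrix}$ and $\begin{pmatrix}R&R\\R&R\end{pmatrix}$ is PSD. Take its Schur complement.

For (d), $\tau(A)$ is the minimum of $\operatorname{Tr}[QA]$ over orthogonal projections $Q$ of corank at most $2k$, which gives superadditivity. The bound on $\mathsf d$ follows from $\sigma/(1+\sigma)\le\min\{1,\sigma\}$. If $\mathsf d(A)\le k$, then $\sigma_j\le1$ for $j>2k$, and so $\sigma_j\le2\sigma_j/(1+\sigma_j)$ for those $j$. ∎

For $t<t'$ we have

$$G_{t'}=G_t\circ G_{t'-t},\qquad C_{t'}=C_t\circ\Big(\tfrac t{t'}\mathbf 1\mathbf 1^\top+\big(1-\tfrac t{t'}\big)C_{t'}\Big).$$

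By (c), *the scores $\ell_i(B\circ G_t)$ and $\ell_i(B\circ C_t)$ are nondecreasing in $t$.*

### A.2 Reduction to a convex family

Let $H$ stand for $G$ or $C$. A *staircase with budget* $\kappa\ge1$ consists of a PSD matrix $F$ and numbers $T_0\ge\dots\ge T_J>T_{J+1}=0$ such that

$$\operatorname{Tr}F\le\kappa,\qquad\mathsf d(2^jF\circ H_{T_j})\le\kappa\quad(0\le j\le J).$$

Its *hull* is the convex hull of the matrices $2^jF\circ H_t$ with $0\le j\le J$ and $T_{j+1}\le t\le T_j$. Multiplying $F$ by $c\ge1$ gives a staircase with budget $c\kappa$.

**Lemma 7.** *There is a staircase with $F=(4k/n)\mathbf 1\mathbf 1^\top$ and budget $24k$ that has the following property. If $A=\int H_t\,d\mu(t)$, where $\mu\ge0$ has mass at most $1/(n\lambda_0)$, and $\mathsf d(A)\le k$, then $A\preceq\bar A$ for some $\bar A$ in the hull.*

*Proof.* On the distinct inputs, $H_t$ tends to the identity as $t\to\infty$. So we can choose $T_0$ with $H_t\preceq2H_{T_0}$ for all $t\ge T_0$.

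With $w_j=2^jk/n$, let $T_j$ be the largest $t\le T_0$ such that $\mathsf d(w_jH_t)\le6k$. This agrees with $T_0$ at $j=0$, since $\operatorname{Tr}(w_0H_t)=k$. It is positive, since $H_0$ has rank one. We obtain a staircase with budget $24k$, and by continuity

$$T_j<T_0\ \Longrightarrow\ \mathsf d(w_jH_{T_j})\ge6k.\tag{6}$$

Put $\bar t=\min\{t,T_0\}$, and let $j(t)$ be the largest $j\le J$ with $\bar t\le T_j$. If $j=j(t)<J$, then $T_{j+1}<\bar t$, so (6) and monotonicity give $\mathsf d(2w_jH_t)\ge6k$. By Lemma 6(d), $\tau(H_t)\ge2k/w_j$. Therefore

$$\int_{j(t)<J}\frac{d\mu(t)}{w_{j(t)}}\le\frac1{2k}\int\tau(H_t)\,d\mu(t)\le\frac{\tau(A)}{2k}\le1 .$$

The integral over $\{j(t)=J\}$ is also at most $1$, because $w_J\ge1/(n\lambda_0)$. Thus $d\pi=d\mu/(2w_{j(t)})$ has mass at most $1$, and $A\preceq\int4w_{j(t)}H_{\bar t}\,d\pi(t)$. The integrand lies in the hull. ∎

**Lemma 8.** *For either class there is a staircase, with $F$ a multiple of $\mathbf 1\mathbf 1^\top$, such that every admissible $K_n/(n\lambda)$ is dominated by a member of its hull. For $\mathcal R$ it has $H=G$ and budget $24k$. For $\mathcal M_{\nu_0}$ it has $H=C$ and budget $24c_{\nu_0}k$.*

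*Proof.* For $\mathcal R$ this is Lemma 7. For the Matérn kernel (2), put $\tilde\varphi(t)=e^{-1}(1+t)^{-\nu-1}/\Gamma(\nu)$. Then

$$\tilde\varphi(t)\le\varphi_\nu(t+1),\qquad\frac{\varphi_\nu(t)}{\tilde\varphi(t)}=e\,(1+1/t)^{\nu+1}e^{-1/t}\le c_\nu .$$

So $\tilde K=\int G_{bt}\,\tilde\varphi(t)\,dt$ satisfies $\tilde K\circ G_b\preceq K_n\preceq c_\nu\tilde K$.

Since $(1+t)^{-\nu-1}=\Gamma(\nu+1)^{-1}\int_0^\infty s^\nu e^{-s}e^{-st}ds$, the matrix $\tilde K$ is a mixture of the Cauchy matrices $C_{b/s}$, of mass $\int\tilde\varphi\le1$. By Lemma 6(a) and (c), $\mathsf d(\tilde K/(n\lambda))\le d_{stat}(K,\lambda)\le k$. Apply Lemma 7 to $\tilde K/(n\lambda)$, and multiply $F$ by $c_{\nu_0}$. ∎

## B MAXIMAL INEQUALITIES

### B.1 Covers

Let $V\subset\mathbb R^n$ be a subspace and let $z\in[0,\infty)^n$. The pair $(V,z)$ is a *$c$-cover* of a PSD matrix $A$ if there is a matrix $Z$ with

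$$0\preceq Z\preceq I,\qquad Z_{ii}\le z_i\ \text{ for all }i,\qquad v^\top Av\le c\,v^\top Zv\ \text{ for all }v\perp V.$$

Its *size* is $\dim V+\sum_iz_i$. A cover of a family is one pair that covers each member; $Z$ may vary with the member.

Covers can be merged by adding their subspaces and their vectors, at the cost of adding their sizes. The matrices $c$-covered by a given pair form a convex set. If a pair $c$-covers $A$ and $c'$-covers $A'$, then it $(c+c')$-covers $A+A'$.

**Lemma 9.** (a) *Every PSD $M$ has a $1$-cover of size at most $2\mathsf d(M)$.*

(b) *If $(V,z)$ $c$-covers $A$ and $P$ is the orthogonal projection onto $V$, then $\ell_i(A)\le(1+2c)P_{ii}+2cz_i$.*

*Proof.* For (a), let $V$ be spanned by the eigenvectors with eigenvalue above $1$, and let $Z$ be the rest of $M$. The size is $\sum_j\min\{1,\sigma_j(M)\}$.

For (b), take $a=Pe_i$ in Lemma 6(a), and use $(e_i-a)^\top Z(e_i-a)\le2Z_{ii}+2\|a\|^2$. ∎

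### B.2 Cauchy kernels

**Lemma 10.** *For PSD $B$ and $T>0$, the family $\{B\circ C_t:0\le t\le T\}$ has a $1$-cover of size at most $4\,\mathsf d(B\circ C_T)$.*

*Proof.* The objective in (3) is strictly convex and coercive. Let $U$ be its minimizer, let $V$ be the range of $U$, and put

$$Y=B-U-T\,\psi\circ U .$$

The gradient at $U$ is $I-Y$, so optimality gives $Y\preceq I$ and $(I-Y)U=0$. Thus $Y$ is the identity on $V$ and preserves $V^\perp$.

We show that $Y\succeq0$. Write $U=\sum_lu_lu_l^\top$ and let $v\perp V$. Each vector $v\circ u_l$ has coordinate sum zero, so

$$v^\top(\psi\circ U)v=\sum_l(v\circ u_l)^\top\psi\,(v\circ u_l)=-2\sum_l\Big\|\sum_i(v\circ u_l)_i\,x_i\Big\|^2\le0 .$$

Hence $v^\top Yv\ge v^\top Bv\ge0$. It follows that $0\preceq Y\preceq I$ and $\dim V\le\operatorname{Tr}Y$. By the Schur product theorem, $0\preceq Y\circ C_t\preceq I$ for every $t$.

Multiplying the definition of $Y$ entrywise by $C_T$ gives $Y\circ C_T=B\circ C_T-U\preceq B\circ C_T$. By monotonicity of eigenvalues,

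$$\operatorname{Tr}Y=\operatorname{Tr}(Y\circ C_T)\le\sum_j\min\{1,\sigma_j(B\circ C_T)\}\le2\,\mathsf d(B\circ C_T).$$

Finally, for $0<t\le T$, the scalar identity $\frac{1+T\psi}{1+t\psi}=\frac Tt-\big(\frac Tt-1\big)\frac1{1+t\psi}$ gives

$$B\circ C_t=Y\circ C_t+\tfrac Tt\,U-\big(\tfrac Tt-1\big)\,U\circ C_t\ \preceq\ Y\circ C_t+\tfrac Tt\,U .$$

So $B\circ C_t\preceq Y\circ C_t$ on $V^\perp$, and this extends to $t=0$ by continuity. The matrix $Y\circ C_t$ has the same diagonal as $Y$. Hence $(V,\operatorname{diag}Y)$ is the required cover. ∎

### B.3 Gaussian kernels

A single Gaussian is not an average over bandwidths, so we must also control oscillation in $t$. Fix a PSD matrix $B$, and put

$$A_t=B\circ G_t,\quad X_t=I+A_t,\quad\Phi(t)=\log\det X_t,\quad W_t=X_t^{1/2}-X_t^{-1/2},\quad Z_t=I-X_t^{-1}.$$

Then $A_t=Z_t+W_t^2$. The next lemma is a log-determinant analogue of the entropy gain inequality of Buscemi et al. (2016).

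**Lemma 11.** *For $0\le t\le t'$,*

$$\operatorname{Tr}[A_tX_{t'}^{-1}]\le\mathsf d(A_{t'}),\qquad\operatorname{Tr}\big[(W_t-W_{t'})^2X_{t'}^{-1}\big]\le4\big(\Phi(t')-\Phi(t)\big).$$

*Proof.* Let $s=(t'-t)/2$ and $r=t+s$. Lemma 6(c) gives $X_{t'}^{-1}\preceq X_r^{-1}\circ G_s$. Hence

$$\operatorname{Tr}[X_tX_{t'}^{-1}]\le\operatorname{Tr}[X_t(X_r^{-1}\circ G_s)]=\operatorname{Tr}[(X_t\circ G_s)X_r^{-1}]=n .\tag{7}$$

Subtracting $\operatorname{Tr}X_{t'}^{-1}$ proves the first claim.

Let $\alpha_a,\beta_b\ge1$ be the eigenvalues of $X_t$ and $X_{t'}$. Let $\pi_{ab}$ be the squared inner products of the corresponding orthonormal eigenvectors, which form a doubly stochastic matrix. The function $w(x)=\sqrt x-1/\sqrt x$ satisfies $|w(\alpha)-w(\beta)|\le2|\sqrt\alpha-\sqrt\beta|$ on $[1,\infty)$. Also $(\sqrt x-1)^2\le x-1-\log x$ for $x>0$. So the second trace equals

$$\sum_{a,b}\pi_{ab}\frac{(w(\alpha_a)-w(\beta_b))^2}{\beta_b}\le4\sum_{a,b}\pi_{ab}\Big(\frac{\alpha_a}{\beta_b}-1-\log\frac{\alpha_a}{\beta_b}\Big).$$

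The last sum is $\operatorname{Tr}[X_tX_{t'}^{-1}]-n+\Phi(t')-\Phi(t)$, and (7) finishes the proof. ∎

In particular, $\Phi$ is nondecreasing. For the next two lemmas, fix $\Lambda\ge e$ with $e^\Lambda\ge16n\operatorname{Tr}B$.

**Lemma 12.** *Every interval $[a,b]$ with $0<a\le b\le2a$ contains $O(\Lambda)$ nodes $t_l$, including its endpoints, with the following property. For each $t\in[a,b]$ there is a probability vector $\pi$ such that $A_t\preceq2\sum_l\pi_lA_{t_l}+I/n$.*

*Proof.* Let $D=\lceil\Lambda\rceil$ and $t_l=\frac{a+b}2+\frac{b-a}2\cos\frac{l\pi}{4D}$ for $0\le l\le4D$. By Bernstein's inequality for trigonometric polynomials, every polynomial $g$ of degree at most $D$ satisfies $(1-\pi/8)\max_{[a,b]}|g|\le\max_l|g(t_l)|$. By duality, there are coefficients with $\sum_l|c_l|\le2$ such that $g(t)=\sum_lc_lg(t_l)$ for all these $g$.

For $y\ge0$, the function $\zeta\mapsto e^{-\zeta y}$ is bounded by $1$ on the disc whose center and radius are both $(a+b)/2$. The interval lies within one third of that radius from the center. So the Taylor polynomial of degree $D$ has error at most $3^{-D}/2$ on $[a,b]$.

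Hence all entries of $G_t-\sum_lc_lG_{t_l}$ are at most $2\cdot3^{-D}$ in absolute value, and

$$\Big\|A_t-\sum_lc_lA_{t_l}\Big\|_F\le2\cdot3^{-D}\operatorname{Tr}B\le\frac1n.$$

Replace $c_l$ by $|c_l|$ and normalize. ∎

**Lemma 13.** *For $0\le T_-\le T$ with $T>0$, the family $\{A_t:T_-\le t\le T\}$ has an $O(1)$-cover of size*

$$O\Big(1+\mathsf d(A_T)+\big(\Phi(T)-\Phi(T_-)\big)\log^2\Lambda\Big).$$

*Proof.* The matrix $I/n$ has a $1$-cover of size $1$. By continuity of $A_t$ at $0$, we may therefore assume $T_->0$.

*Step 1: one average in each block.* Cut $[T_-,T]$ at the points $T\Lambda^{-l}$, $l\ge1$, into finitely many blocks $[a,b]$. In the leftmost block put $r=a$. In each other block let $r$ be uniform on $[a,2a]\subset[a,b]$. For those other blocks, $a\le T/\Lambda$ and $\mathbb EA_r\preceq e^2B\circ C_a$.

By Lemma 6(a,b) and the first part of Lemma 11,

$$\mathsf d(B\circ C_{T/\Lambda})\le\mathsf d(A_T)+\int_0^\infty\operatorname{Tr}[A_{sT/\Lambda}X_T^{-1}]\,e^{-s}ds\le2\,\mathsf d(A_T)+e^{-\Lambda}\operatorname{Tr}B .$$

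So Lemma 10 covers the averages $\mathbb EA_r$ of all those blocks at once, and Lemma 9(a) covers $A_{T_-}$. Moreover, $0\preceq Z_t\preceq I$ and $(Z_t)_{ii}=\ell_i(A_t)\le\ell_i(A_T)$ for $t\le T$. We obtain a pair $(V,z)$ of size $O(1+\mathsf d(A_T))$ that $O(1)$-covers every $\mathbb EA_r$, every $Z_t$ with $t\le T$, and $I/n$.

*Step 2: chaining within blocks.* Split each block into $O(\log\Lambda)$ intervals as in Lemma 12. List its nodes, with repetitions if necessary, as $a=t_0\le\dots\le t_{2^p}=b$, where $p=O(\log\Lambda)$ is the same for all blocks. Following the Rademacher–Menshov argument, put

$$M=\sum_{\text{blocks}}\Big\{\mathbb E(W_r-W_a)^2+(p+1)\sum_{[u,v]}(W_{t_v}-W_{t_u})^2\Big\},$$

where $[u,v]$ runs over the $p+1$ generations of dyadic subintervals of $[0,2^p]$ with integer endpoints.

For a node $t$, write $W_t=W_r+(W_a-W_r)+(W_t-W_a)$. The last term is a sum of at most $p+1$ dyadic increments. Symmetric matrices satisfy $(\sum_{l=1}^qN_l)^2\preceq q\sum_lN_l^2$, and $W_r^2\preceq A_r$. Hence $A_t\preceq Z_t+3\,\mathbb EA_r+3M$ at every node. Lemma 12 now gives

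$$A_t\preceq A_t'+6M\qquad(T_-\le t\le T),\tag{8}$$

where $A_t'$ is PSD and $O(1)$-covered by $(V,z)$.

*Step 3: the statistical dimension of $M$ on $V^\perp$.* Let the columns of $E$ be an orthonormal basis of $V^\perp$, and put $M'=E^\top ME$. By (8), $E^\top X_tE\preceq c\,(I+M')$ for an absolute constant $c$. Consequently, for every $t\in[T_-,T]$,

$$E(I+M')^{-1}E^\top\preceq c\,E(E^\top X_tE)^{-1}E^\top\preceq c\,X_t^{-1}.\tag{9}$$

The second inequality holds because $X_t^{1/2}E(E^\top X_tE)^{-1}E^\top X_t^{1/2}$ is an orthogonal projection.

Now $\mathsf d(M')=\operatorname{Tr}[M\,E(I+M')^{-1}E^\top]$. For each squared increment in $M$, apply (9) at its right endpoint and then Lemma 11. The increments of $\Phi$ telescope within each generation, so

$$\mathsf d(M')\le4c\,\big(1+(p+1)^2\big)\big(\Phi(T)-\Phi(T_-)\big).$$

The quadratic forms of $M$ and $EM'E^\top$ agree on $V^\perp$. Cover the latter by Lemma 9(a), merge with $(V,z)$, and use (8). ∎

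### B.4 Proof of Theorem 3

**Proposition 14.** *Consider a staircase with budget $\kappa$. If $H=C$, its hull has a $1$-cover of size at most $4\kappa(J+1)$. If $H=G$, its hull has an $O(1)$-cover of size $O(\kappa(J+1)\log^2\Lambda)$, where $\Lambda=\log(16n2^J\kappa)$.*

*Proof.* Apply Lemma 10 or Lemma 13 with $B=2^jF$ on $[T_{j+1},T_j]$, merge the covers, and use convexity.

In the Gaussian case it remains to sum the increments of $\Phi_j(t)=\log\det(I+2^jF\circ G_t)$. Since $\log(1+x)-\log(1+x/2)\le x/(1+x)$,

$$\sum_{j=0}^J\big(\Phi_j(T_j)-\Phi_j(T_{j+1})\big)\le\Phi_0(T_0)+\sum_{j=1}^J\big(\Phi_j(T_j)-\Phi_{j-1}(T_j)\big)\le\operatorname{Tr}F+J\kappa .\qquad∎$$

Lemma 8, Proposition 14 and Lemma 9(b) give $k\gamma_k=O(\theta k(J+1))$, where we use $2^Jk\le2/\lambda_0$ to bound $\Lambda$. This is the first claim of Theorem 3. For the Cauchy staircase of Lemma 7, the bound in Lemma 9(b) is exactly the output of Algorithm 1, and it sums to at most $3\cdot4\cdot24k(J+1)$.

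For the second claim, let $A=K_n/(n\lambda)$. If $\mathsf d(A)\le1/2$, then $A\preceq I$. Hence $\mathsf d(A)\ge\frac12\operatorname{Tr}A$ and $\ell_i(A)/\mathsf d(A)\le2/n$.

Otherwise, some $k\in\{1,2,4,\dots\}$ satisfies $\mathsf d(A)\le k\le2\mathsf d(A)\le2/\lambda_0$. Therefore $\gamma\le2+2\sum_k\gamma_k$, where the sum runs over the powers of two up to $2/\lambda_0$ and $\gamma_k$ is taken with the floor $\lambda_0/2$. There are $O(\log(2/\lambda_0))$ terms, and each is $O(\theta\log(2/\lambda_0))$. ∎

## C ONE SUBSAMPLE FOR ALL KERNELS

We prove Theorem 4 by repeated halving, as in Nitzan et al. (2016), using the following result.

**Theorem 15 (Kyng et al., 2020).** *For any finitely many vectors $v_i$, there are signs $\xi_i$ with $\|\sum_i\xi_iv_iv_i^\top\|\le4\|\sum_i(v_iv_i^\top)^2\|^{1/2}$.*

Take the staircase of Lemma 8, with budget $\kappa$ and hull $\mathcal A$, and put $A^{(j)}=2^jF\circ H_{T_j}$. For weights $\omega\ge0$, let $D_\omega=\operatorname{diag}(\omega)$ and

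$$A_\omega=D_\omega^{1/2}AD_\omega^{1/2},\qquad\Sigma_\omega(A)=I+A^{1/2}D_\omega A^{1/2}.$$

Starting from $\omega=\mathbf 1$, we shrink the support while maintaining

$$\operatorname{Tr}F_\omega\le2\kappa,\qquad\mathsf d(A_\omega^{(j)})\le2\kappa\quad(0\le j\le J).\tag{10}$$

**One step.** Let the support have size $N$, and work in $\mathbb R^N$. For $n^{-1/2}\le\epsilon\le1$, the matrix $F_\omega/\epsilon$ defines a staircase with budget $2\kappa/\epsilon$. Proposition 14 gives a subspace $V$ such that

$$A_\omega\preceq O(\epsilon)\,I\ \text{ on }V^\perp\qquad\text{for all }A\in\mathcal A.\tag{11}$$

Enlarge $V$ by the $J+2$ vectors $(\sqrt{\omega_i})_i$ and $\big(\ell_i(A^{(j)}_\omega)^{1/2}\big)_i$. Then $\dim V\le r/\epsilon$, for a number $1\le r=O(\theta k(J+1))$ that does not depend on $\omega$ or $\epsilon$.

Assume $N\ge r$ and choose $\epsilon=\sqrt{r/N}$, so that $\dim V\le\epsilon N$. Let $P$ be the orthogonal projection onto $V$. At least $N/2$ indices have $P_{ii}\le2\epsilon$. Apply Theorem 15 to the vectors $Pe_i$ for these indices, and put $\xi_i=0$ for the others. This gives $\|PD_\xi P\|\le4\sqrt{2\epsilon}$.

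After reversing all signs if necessary, at least $N/4$ of them are negative. The new weights $\omega_i'=(1+\xi_i)\omega_i$ then have support of size at most $3N/4$.

**The error of a step.** For $A\in\mathcal A$ and $y\in\mathbb R^n$, let $g=D_\omega^{1/2}A^{1/2}y$ and $g'=(I-P)g$. By (11), $\|g'\|^2=O(\epsilon)\|y\|^2$. Thus

$$|g^\top D_\xi g|\le4\sqrt{2\epsilon}\,\|g\|^2+2\|g\|\|g'\|+\|g'\|^2\le\delta\,\big(\|y\|^2+\|g\|^2\big),$$

where $\delta=c\,(r/N)^{1/4}$ for an absolute constant $c\ge4\sqrt2$. Equivalently,

$$(1-\delta)\,\Sigma_\omega(A)\preceq\Sigma_{\omega'}(A)\preceq(1+\delta)\,\Sigma_\omega(A).\tag{12}$$

We have $\ell_i(A_\omega)=\omega_i[A^{1/2}\Sigma_\omega(A)^{-1}A^{1/2}]_{ii}$. For $\delta<1$, inequality (12) and the vectors added to $V$ therefore give

$$\mathsf d(A^{(j)}_{\omega'})\le\frac1{1-\delta}\sum_i(1+\xi_i)\,\ell_i(A^{(j)}_\omega)\le\frac{1+\delta}{1-\delta}\,\mathsf d(A^{(j)}_\omega),\qquad\operatorname{Tr}F_{\omega'}\le(1+\delta)\operatorname{Tr}F_\omega .$$

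**Iteration.** Repeat the step as long as $N>c'r$. The values of $N$ decrease geometrically, so for a large absolute constant $c'$ the values of $\delta$ sum to at most $1/10$. Hence (10) holds throughout. The final weights have support of size $O(r)$ and satisfy

$$\tfrac12\Sigma_{\mathbf 1}(A)\preceq\Sigma_\omega(A)\preceq\tfrac32\Sigma_{\mathbf 1}(A)\qquad(A\in\mathcal A).\tag{13}$$

**Consequences.** Let $(K,\lambda)$ be admissible, and choose $A\in\mathcal A$ with $K_n\preceq n\lambda A$. For $f\in\mathbb H$, the vector $(f(x_i))_i$ equals $A^{1/2}y$ for some $y$ with $\|y\|^2\le n\lambda\|f\|_{\mathbb H}^2$. Evaluating (13) at $y$ proves (4).

If $f$ vanishes on $S$, then (4) gives $\|f\|_n^2\le\lambda\|f\|_{\mathbb H}^2$. The matrix $K_n-L_n$ is the kernel matrix of the subspace of such functions, so $0\preceq K_n-L_n\preceq n\lambda I$.

Finally,

$$(L_n+n\lambda I)^{-1}=\big[I+(L_n+n\lambda I)^{-1}(K_n-L_n)\big](K_n+n\lambda I)^{-1},$$

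and the bracket has norm at most $2$. So the squared bias grows by a factor of at most $4$. The variance does not grow, because $\sigma_j(L_n)\le\sigma_j(K_n)$ for every $j$. ∎

## D FAST COMPUTATION

We prove Proposition 2. In Lemma 7 we may take $T_0=3n/\delta^2$: for $t\ge T_0$, Gershgorin's theorem places the spectrum of $H_t$ on the distinct inputs in $[2/3,4/3]$.

Put $t_*=\lambda_0/(8n\Delta^2\delta^2)$. Since $w_j\le2/(n\lambda_0)$, we have $\|4w_j(H_t-H_{t_*})\|\le1/n$ for all $t\le t_*$. In particular, $\mathsf d(w_jH_{t_*})\le2$.

**Finding the staircase.** The proof of Lemma 7 gives budget $O(k)$ for any nonincreasing sequence $T_j$ that satisfies (6) and $\mathsf d(w_jH_{T_j})=O(k)$. Running Theorem 1(b) with a time limit certifies, with high probability, either $\mathsf d(w_jH_t)=O(k)$ or $\mathsf d(w_jH_t)\ge6k$. A timeout counts as the second outcome.

If the first outcome occurs at $T_0$, set $T_j=T_0$. Otherwise, bisect in $\log t$ on $[t_*,T_0]$ until the interval has logarithmic length at most $\lambda_0/n$, and let $T_j$ be its right endpoint. This takes $O(\Lambda_\Delta)$ tests. The entries of $H_t$ are $1$-Lipschitz in $\log t$, so $\mathsf d(w_jH_t)$ varies by at most $2$ on the final interval. Thus $T_j$ meets both requirements. Replacing $T_j$ by $\min_{i\le j}T_i$ preserves them.

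**One dominating matrix.** Cut the intervals $[\max\{T_{j+1},t_*\},T_j]$ into $O(\Lambda_\Delta)$ pieces in total, each with endpoint ratio at most $2$.

For $H=C$, take the right endpoint of each piece as a node; the integral formula for $C_t$ gives $C_t\preceq2C_{t'}$ when $t\le t'\le2t$. For $H=G$, take the $O(\Lambda_\Delta)$ nodes of Lemma 12 in each piece. In both cases the matrix

$$M=\frac2n\,I+2\sum_j\ \sum_{\text{nodes }t\text{ of level }j}4w_jH_t$$

dominates the whole hull. By Lemma 6(b), $\mathsf d(M)$ is $O(k)$ times the number of nodes.

Estimate the scores of $M$ by Theorem 1(b), and scale the estimates by a constant so that they are upper bounds. In the Matérn case, multiply them also by $c_{\nu_0}$, as in Lemma 8. ∎
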